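\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\def\bbr{{\mathbb R}}
\def\a{\alpha}
\def\b{\beta}
\def\d{\delta}
\def\e{\varepsilon}
\def\g{\gamma}
\def\l{\lambda}
\def\k{\kappa}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\tr}{\operatorname{tr}}

\theoremstyle{plain}
\newtheorem{teo}{Theorem}
\newtheorem{prop}[teo]{Proposition}
\newtheorem{lem}[teo]{Lemma}
\newtheorem{cor}[teo]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}[teo]{Remark}

\title{On Anderson's inequality and small balls for non-symmetric
stable and stable-like measures%
\thanks{\textit{MSC 2020 subject classifications}. Primary 60B11,
60E07, 60E15.}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\mu$ be a strictly $\a$-stable measure on a separable Banach
space, $0<\a<2$. We prove that there is a constant $C$ such that
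$\mu(K+b)\le\mu(CK)$ for all closed symmetric convex sets $K$ and all
shifts $b$ if and only if the masses of the closed half-spaces through
the origin are bounded away from zero. The constant depends only on
this bound and on $\a$. The criterion extends to convolution semigroups
without Gaussian part whose L\'evy measure satisfies a two-sided scaling
condition, both properties being then required uniformly in time. Under
the criterion the probabilities of centred balls are those of the
symmetrized measure, up to a constant factor in the radius.
\end{abstract}

\section{Introduction}

The question studied here goes back to estimates which V.~Paulauskas
obtained in 1977 and made public in 2009 \cite{paul}. Following the
Gaussian method of Hoffmann-J{\o}rgensen (see \cite{hsd}), he bounded the
stable measure of a small ball by a volume multiplied by the value of a
density at the origin. For his symmetric measures the origin is the mode,
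and so his bounds hold for every centre. He also recorded what the method
did not give: the dependence on the centre, and lower bounds without
independence of the coordinates.

Since then a general theory has been built for \emph{symmetric} stable
measures, see Li and Linde \cite{ll}, Lifshits and Simon \cite{ls}, and
Aurzada, Lifshits and Linde \cite{all}. Such a measure is a mixture of
centred Gaussian ones, and therefore it satisfies Anderson's inequality
\cite{and,kan}: no translate of a symmetric convex set is heavier than the
set itself. Without symmetry there is no such mixture, and it is not clear
where the heavy balls lie. The small ball estimates known to us in this
case rely on a special structure, such as independent increments
\cite{sim,ad} or independent coordinates \cite{aur}. In a fixed dimension
more is known. Taylor \cite{tay} divided strictly stable laws into two
types according to whether the density vanishes at the origin, and lower
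bounds for densities of L\'evy processes under scaling conditions are
given in \cite{gs}, with constants depending on the dimension.

We show that Anderson's inequality survives, up to a dilation of the set,
exactly when there is no one-dimensional obstruction. For a strictly
stable measure the condition is that every linear functional takes each
sign with probability bounded from below. It is automatic for $\a>1$ and
is a real restriction for $\a\le1$. Nothing is lost in the probability,
and the dilation depends neither on the dimension nor on the set. Exact
stability is not needed. It is enough that there is no Gaussian part, that
the L\'evy measure satisfies the scaling condition \eqref{S} below, and
that the condition on signs holds along the whole semigroup.

The proof interpolates between two Poisson processes. This device is
familiar for infinitely divisible laws \cite{hps} and for diluted spin
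glasses \cite{fl}. We apply it to a small \emph{negative} moment of a
conditional probability. With this choice one large jump can produce only
a bounded gain, which is what allows us to treat $\a\le1$. The Gaussian
step (Lemma \ref{gauss}) is akin to Borell's reverse hypercontractivity
\cite{bor} and to its improvement for even functions by Nakamura and Tsuji
\cite{nt}; we derive it from Caffarelli's contraction theorem.

\section{Results}

Let $B$ be a real separable Banach space, and let $(y,x)$ be the value of
$y\in B^*$ at $x\in B$. The letter $K$ always stands for a non-empty closed
convex set with $K=-K$. Let $\mu$ be an infinitely divisible measure on $B$
without Gaussian part, $(\mu_t)_{t>0}$ its convolution semigroup and $\nu$
its L\'evy measure. We assume that for some $0<\a<2$ and $\a\le\b<\infty$
\begin{align}\label{S}
r^{-\b}\nu(A)\le\nu(rA)\le r^{-\a}\nu(A)
\end{align}
for all $r\ge1$ and all Borel sets $A\subset B\setminus\{0\}$. Every
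$\a$-stable measure satisfies \eqref{S} with $\b=\a$. Convolutions of
stable measures with indices in $[\a,\b]$ satisfy it too; exponentially
tempered stable laws do not. The condition on half-spaces is
\begin{align}\label{H}
\mu_t\{x:(y,x)\le0\}\ge\d\qquad\text{for all } y\in B^*,\ t>0 .
\end{align}
By $\mu^\circ$ we denote the symmetric measure with the characteristic
function (ch.f.) $|\widehat\mu|$. Its L\'evy measure is
$\nu^\circ(A)=(\nu(A)+\nu(-A))/2$. We put
\[
V(y)=\int\min\{(y,x)^2,1\}\,\nu(dx),\qquad
V^*(a)=\sup_{y\in B^*}\{(y,a)-V(y)\}.
\]
The function $V^*$ is even and convex, and $V^*(0)=0$.

\begin{teo}\label{main}
Let $\mu$ have no Gaussian part and satisfy \eqref{S}.
\begin{enumerate}
\item[(a)] If \eqref{H} holds with $\d>0$, then there is $C=C(\a,\b,\d)$
such that
\begin{align}\label{A}
\mu_t(K+b)\le\mu_t(CK)\qquad\text{for all } K,\ b\in B,\ t>0 .
\end{align}
\item[(b)] Conversely, \eqref{A} implies \eqref{H} with $\d=\d(\a,C)>0$.
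\item[(c)] If $\a>1$ and $\mu$ has mean zero, then \eqref{H} and \eqref{A}
hold with constants depending only on $\a$ and $\b$.
\end{enumerate}
\end{teo}

\begin{teo}\label{comp}
Let $\mu$ have no Gaussian part and satisfy \eqref{S} and \eqref{H} with
$\d>0$. There is $C=C(\a,\b,\d)$ such that for all $K$ and $a\in B$
\begin{align}\label{two}
e^{-V^*(Ca)}\,\mu^\circ(C^{-1}K)\le\mu(K+a)\le\mu^\circ(CK).
\end{align}
\end{teo}

If $\mu$ is strictly stable, then $\mu_t$ is a dilation of $\mu$, and the
time disappears from \eqref{H} and \eqref{A}. This case is written out in
Corollary \ref{stable}.

We begin with some reductions. By separability
$K=\bigcap_{j\ge1}\{x:|(y_j,x)|\le1\}$ for a sequence $y_j\in B^*$. The map
$x\mapsto((y_j,x))_{j\le n}$ preserves all our hypotheses and does not
increase $V^*$. Letting $n\to\infty$, we see that it suffices to prove
\eqref{A} and \eqref{two} for
\[
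B=\bbr^n,\qquad K=[-1,1]^n,
\]
with constants independent of $n$. We work in this setting until the end of
the proof of Proposition \ref{lower}, and $|\cdot|$ is the Euclidean norm.
We may take $t=1$, since $\mu_t$ satisfies the same hypotheses as $\mu$.

Below $\Pi(m)$ is a Poisson point process with intensity $m$. The variables
$u,u_x$ are uniform on $[0,1]$, the variables $g,g_x,\xi,\xi_x$ are standard
normal, and all of them are independent. By $m_\rho$ we denote the
restriction of a measure $m$ to $\{|x|>\rho\}$, $0<\rho<1$.

We shall use two consequences of \eqref{S}. The first is
\begin{align}\label{Vs}
V(y/r)\le r^{-\a}V(y),\qquad r\ge1 .
\end{align}
Next, let a function $p\ge0$ satisfy $p(rx)\le rp(x)$ for $r\ge1$. Then
$\{p>r\}\subset r\{p>1\}$, so $\nu\{p>r\}\le r^{-\a}\nu\{p>1\}$, and
integration gives
\begin{align}\label{tail}
\int_{p>A}p^\l\,d\nu\le2A^{-\a/2}\,\nu\{p>1\},\qquad A\ge1,\quad
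0<\l\le\a/2 .
\end{align}

\begin{lem}\label{unif}
There is a measure $\tilde\nu$ with $\nu\le\tilde\nu\le(1+\b)\nu$ such that
$\int E\varphi(ux)\,\tilde\nu(dx)=\int\varphi\,d\nu$ for all Borel
$\varphi\ge0$.
\end{lem}

\begin{proof}
Let $w_h$ be the density of $A\mapsto\nu(e^hA)$ with respect to $\nu$. By
\eqref{S}, along some sequence $h\downarrow0$ the functions $(1-w_h)/h$
converge weakly$^*$ in $L_\infty(\nu)$ to a function $q$ with
$\a\le q\le\b$. Put $\tilde\nu=(1+q)\nu$. For a continuous $\varphi\ge0$
with compact support in $\bbr^n\setminus\{0\}$ let
$m(v)=\int\varphi(e^{-v}x)\nu(dx)$, $v\ge0$. Since
$m(v+h)=\int\varphi(e^{-v}x)w_h(x)\nu(dx)$, the function $m$ is decreasing
and Lipschitz, and $-m'(v)=\int\varphi(e^{-v}x)q(x)\nu(dx)$ a.e. Hence
\[
\int E\varphi(ux)\,\tilde\nu(dx)=\int_0^\infty e^{-v}(m(v)-m'(v))\,dv=m(0).
\qedhere
\]
\end{proof}

Thus, for some $d\in\bbr^n$,
\[
\log\widehat\mu(y)=i(y,d)+\int\Bigl(Ee^{iu(y,x)}-1
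-\tfrac i2(y,x)1_{|x|\le1}\Bigr)\tilde\nu(dx),
\]
and $\mu$ is the weak limit, as $\rho\to0$, of the laws of
\[
X_\rho=d_\rho+\sum_{x\in\Pi(\tilde\nu_\rho)}u_xx,\qquad
d_\rho=d-\frac12\int_{\rho<|x|\le1}x\,\tilde\nu(dx).
\]
For a configuration $\Pi$ with $\sum_{x\in\Pi}|x|^2<\infty$ let $\Phi_\Pi$
be the Gaussian law of $\sum_{x\in\Pi}g_xx$. We shall compare $\mu$ from both
sides with the Gaussian mixtures
\[
\omega_\k=E\,\Phi_{\Pi(\k\nu)},\qquad\k>0,
\]
which depend only on $\nu^\circ$. The upper bound is simple and does not
need \eqref{H}.

\begin{prop}\label{upper}
For every $\k>0$ there is $C=C(\a,\b,\k)$ such that
$\mu(K+b)\le\omega_\k(CK)$ for all $b$.
\end{prop}

\begin{proof}
Given the Poisson process, $X_\rho$ is a translate of the symmetric
log-concave vector $\sum(u_x-\frac12)x$. We apply Anderson's inequality to
the set $2K$ and let $\rho\to0$. This gives $\mu(K+b)\le P\{S\in2K\}$, where
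$S$ is symmetric, has no Gaussian part and has the L\'evy measure
$A\mapsto\nu^\circ(2A)\ge2^{-\b}\nu^\circ(A)$. If $Y$ has the law
$\omega_\k$, then the L\'evy measure of $Y/C$ is
\[
\k\,E\nu^\circ(CA/|g|)\le
\k\,E\bigl[(|g|/C)^\a+(|g|/C)^\b\bigr]\nu^\circ(A)\le2^{-\b}\nu^\circ(A)
\]
for large $C$. So $S$ is distributed as the sum of $Y/C$ and an independent
vector. Anderson's inequality for $Y$ gives
$P\{S\in2K\}\le\omega_\k(2CK)$.
\end{proof}

We turn to the lower bound, for which four lemmas are needed. The first
concerns linear functions, and it is the only place where \eqref{H} is used.
Put
\[
G(s)=-\log Ee^{-us}=\log\frac s{1-e^{-s}} .
\]
Then $G(s)<s/2$ for $s\ne0$, $G(s)\le\log(1+|s|)$, and
$G(s)=s/2-s^2/24+O(s^4)$ near zero. Let
\[
H_\l(y)=\l(y,d)+\int\Bigl(e^{\l G((y,x))}-1
-\tfrac\l2(y,x)1_{|x|\le1}\Bigr)\tilde\nu(dx).
\]

\begin{lem}\label{lin}
If \eqref{H} holds, there is $\l=\l(\a,\b,\d)\in(0,\a/2]$ such that
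$H_\l(y)\le-\l^2V(y)$ for all $y$. If $\a>1$ and $\mu$ has mean zero, the
same is true with $\l=\l(\a,\b)$.
\end{lem}

\begin{proof}
If $V(y)=0$, then $(y,\cdot)=(y,d)$ $\mu$-a.s., so $H_\l(y)=\l(y,d)\le0$.
Let $V(y)>0$ and $\chi(s)=\max\{-1,\min\{s,1\}\}$. Replacing $\mu$ by $\mu_t$
multiplies both $H_\l$ and $V$ by $t$. Hence we may assume that the image
of $\tilde\nu$ under $x\mapsto s=(y,x)$, multiplied by $\chi^2$, is a
probability measure $\pi$. Then $V(y)\le1$ and
\begin{align}\label{pi}
\pi\{|s|>r\}\le(1+\b)r^{-\a},\qquad r\ge1 .
\end{align}
The images of $\mu_t$ are the laws of a real L\'evy process $Z_t$ with
\begin{align}\label{LK}
\log Ee^{ivZ_1}=ivm+\int\frac{Ee^{ivus}-1-iv\chi(s)/2}{\chi(s)^2}\,\pi(ds)
\end{align}
for some real $m$, and
\[
\frac{H_\l(y)}\l=m+\int\psi_\l\,d\pi,\qquad
\psi_\l=\frac{(e^{\l G}-1)/\l-\chi/2}{\chi^2}.
\]
Both integrands extend continuously to $s=0$. The first is bounded in $s$.
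The second increases with $\l$, and $|\psi_\l(s)|\le C(\l)(1+|s|^\l)$.

If the lemma is false, there are pairs $(m_j,\pi_j)$ of this kind with
$m_j+\int\psi_{1/j}\,d\pi_j>-1/j$. By \eqref{pi} we may assume that
$\pi_j\to\pi$ weakly, and then $Z^{(j)}_1-m_j$ converges in law. The sequence
$m_j$ is bounded from above because $P\{Z_1^{(j)}\le0\}\ge\d$. It is bounded
from below because $\psi_{1/j}\le\psi_{\a/2}$ for large $j$. So we may assume
that $m_j\to m$. Formula \eqref{LK} defines a limit process $Z$ (an atom of
$\pi$ at zero gives a Gaussian part), and $P\{Z_t\le0\}\ge\d$ for all $t$.

By monotonicity and \eqref{pi}, $m+\int\psi_\l\,d\pi\ge0$ for each
$\l\in(0,\a/2]$. Letting $\l\downarrow0$ we get
\[
m+\int\psi_0\,d\pi\ge0,\qquad\psi_0=(G-\chi/2)/\chi^2 .
\]
But $\psi_0(s)<(s-\chi(s))/2$ for every $s$, including $s=0$. Hence the
negative part of $s$ is $\pi$-integrable and
\[
EZ_1=m+\frac12\int(s-\chi(s))\,\pi(ds)\in(0,\infty].
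\]
By the law of large numbers $P\{Z_t\le0\}\to0$ as $t\to\infty$, which is a
contradiction.

In the second case $m_j=-\frac12\int(s-\chi)\,d\pi_j$. Since $\a>1$,
\eqref{pi} shows that $m_j$ converges and that $EZ_1=0$. This again
contradicts $EZ_1>0$.
\end{proof}

The second lemma passes from linear functions to convex ones. Let
$0<\l\le\a/2$, and let $L>0$ satisfy $\l L^2<1$. Let $f:\bbr^n\to\bbr$ be
convex and differentiable, with $f(0)=0$. Write $\tau=\nabla f(0)$,
$s=(\tau,x)$ and
\begin{align}\label{PQ}
U(x)=\bigl(Ee^{-f(ux)}\bigr)^{-\l},\qquad
W(x)=E_g\bigl(E_\xi\, e^{-f((Lg+\xi)x)}\bigr)^{-\l}.
\end{align}
If $f$ is replaced by its linear part, these functions become
\[
U_0(x)=e^{\l G(s)},\qquad W_0(x)=e^{-\eta s^2},\qquad
\eta=\tfrac12\l(1-\l L^2).
\]
By convexity $U\ge U_0$ and $W\ge W_0$.

\begin{lem}\label{conv}
For every $\e>0$ there is $\k_0=\k_0(\a,\l,\e)$, independent of $L$, $f$
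and $n$, such that
\[
\int(U-U_0)\,d\nu\le\e V(\tau)+\k_0\int(W-W_0)\,d\nu .
\]
\end{lem}

\begin{proof}
The function $h(x)=f(x)-(\tau,x)$ is convex and non-negative and vanishes at
zero, so it increases along rays. Choose $A\ge1$ with $2e^2A^{-\a/2}\le\e$
and put
\[
R=\int_{|s|\le A}\min\{h,1\}\,d\nu .
\]
Let $p$ be the Minkowski functional of the convex set $\{h\le1,\ |s|\le1\}$.
Then $\nu\{p>1\}\le V(\tau)+R$. If $p(x)\ge1$, we have $f(ux)\le2$ for
$u\le1/p(x)$, whence $U(x)\le e^2p(x)^\l$. By \eqref{tail},
\[
\int_{p>A}U\,d\nu\le\e(V(\tau)+R).
\]
Now let $p(x)\le A$, so that $|s|\le A$. If $h(x)\le1$, then
$U-U_0\le U_0(e^{\l h}-1)\le2e^{A}h$. If $h(x)>1$, then $U\le e^2A$.
Altogether
\begin{align}\label{UR}
\int(U-U_0)\,d\nu\le\e V(\tau)+C(A,\e)R .
\end{align}

On the other hand, a shift of the variable $\xi$ gives
\[
E_\xi\,e^{-f((Lg+\xi)x)}=e^{-sLg+s^2/2}\,E_\xi\,e^{-h((Lg+\xi-s)x)} .
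\]
We use the inequality $z^{-\l}\ge1+\l(1-z)$ and then shift the variable $g$.
With $\zeta=Lg+\xi-(1-\l L^2)s$ we get
\[
W-W_0\ge\l e^{-\eta s^2}E\bigl(1-e^{-h(\zeta x)}\bigr).
\]
If $|s|\le A$, $g\ge0$ and $\xi\ge1+A$, then $\zeta\ge1$ and
$h(\zeta x)\ge h(x)$. Therefore
\[
\int(W-W_0)\,d\nu\ge\tfrac14\l e^{-A^2}P\{\xi\ge1+A\}\,R .
\]
Together with \eqref{UR} this proves the lemma.
\end{proof}

The third lemma says that a dilation pays for a random Gaussian shift. Let
$\Phi$ be the standard Gaussian measure on $\bbr^N$, and let $\mathbf g$ have
the law $\Phi$.

\begin{lem}\label{gauss}
If $\l,L>0$ and $\l L^2<1$, there is $C_1=C_1(\l,L)$ such that for every $N$
and every closed symmetric convex set $Q\subset\bbr^N$ with non-empty interior
\[
E\,\Phi(C_1Q-L\mathbf g)^{-\l}\le\Phi(Q)^{-\l}.
\]
\end{lem}

\begin{proof}
Put $J(r)=E\dist(\mathbf g,rQ)^2$. By Caffarelli's theorem \cite{caf}, the
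normalized restriction of $\Phi$ to the convex set $rQ$ is the image of
$\Phi$ under a $1$-Lipschitz map $T$ which is the gradient of a convex
function. So $0\le\nabla T\le I$ a.e., and $ET(\mathbf g)=0$ by symmetry. The
Poincar\'e inequality and integration by parts give
\[
E|T(\mathbf g)|^2\le E\tr\bigl((\nabla T)^2\bigr)\le E\tr\nabla T
=E(\mathbf g,T(\mathbf g)).
\]
Hence
\[
J(r)\le E|\mathbf g-T(\mathbf g)|^2\le N-E|T(\mathbf g)|^2
=r\frac d{dr}\log\Phi(rQ).
\]
The last equality follows by differentiating
$\Phi(rQ)=(2\pi)^{-N/2}\int_Qr^Ne^{-r^2|z|^2/2}dz$. Since $J$ decreases,
\begin{align}\label{gain}
\Phi(rQ)\ge r^{J(r)}\Phi(Q),\qquad r\ge1 .
\end{align}

For a $1$-Lipschitz function $\varphi$ and $0<\theta<1$ we have (cf.\
\cite{ams})
\begin{align}\label{herbst}
\Lambda(\theta):=\log Ee^{\theta\varphi(\mathbf g)^2/2}\le
\frac{\theta}{2(1-\theta)}E\varphi(\mathbf g)^2 .
\end{align}
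Indeed, the Gaussian logarithmic Sobolev inequality gives
$\theta\Lambda'-\Lambda\le\theta^2\Lambda'$, which means that
$(1-\theta)\Lambda/\theta$ decreases.

Let $z$ be the point of $rQ$ nearest to $\mathbf g$. The set
$(L+1)rQ-L\mathbf g$ contains $rQ+L(z-\mathbf g)$. By the Cameron--Martin
formula and symmetry, its measure is at least
$\Phi(rQ)\exp\{-L^2|z-\mathbf g|^2/2\}$. With $\theta=\l L^2$, inequalities
\eqref{gain} and \eqref{herbst} give
\[
E\,\Phi((L+1)rQ-L\mathbf g)^{-\l}\le\Phi(Q)^{-\l}
\exp\Bigl\{J(r)\Bigl(\frac\theta{2(1-\theta)}-\l\log r\Bigr)\Bigr\}.
\]
It remains to choose $r$ so that the exponent vanishes.
\end{proof}

We shall twice differentiate a Poisson expectation. Let $m$ be a finite
measure and $|J(\Pi)|\le c\prod_{x\in\Pi}w(x)$, where $\int w\,dm<\infty$.
Expanding according to the number of points, we see that $EJ(\Pi(tm))$ is an
entire function of $t$, and that
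\begin{align}\label{der}
\frac d{dt}EJ(\Pi(tm))=
\int E\bigl[J(\Pi(tm)\cup\{x\})-J(\Pi(tm))\bigr]m(dx).
\end{align}

\begin{lem}\label{ann}
Let $0<\l\le\a/2$, $\k>0$ and $\k'=9\k/\l$. For all sufficiently small $\rho$
\[
E\,\Phi_{\Pi(\k\nu_\rho)}(K)^{-\l}\le\omega_{\k'}(K)^{-\l}.
\]
\end{lem}

\begin{proof}
Let $Y$ be any mixture of centred Gaussian vectors in $\bbr^n$, independent
of $g$, and put
\[
\Delta(x)=\log\frac{P\{Y\in K\}}{P\{Y+gx\in K\}} .
\]
By Anderson's inequality $\Delta\ge0$. For $r\ge1$ the density of $rg$ is at
least $1/r$ times that of $g$, so $\Delta(rx)\le\Delta(x)+\log r$. With
$\theta=2^{-1/n}$ we have $P\{Y\in\theta K\}\ge\frac12P\{Y\in K\}$, and hence
$e^{-\Delta(x)}\ge\frac12P\{|gx|\le1-\theta\}$. Thus $\Delta(x)\le1$ for
$|x|\le\rho_0$, where $\rho_0>0$ depends only on $n$.

Let $\rho\le\rho_0$. On $\{\Delta\le1\}$ we have
$e^{\l\Delta}-1\le e(1-e^{-\Delta})$. Inequality \eqref{tail} with
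$p=e^{\Delta-1}$ and $A=1$ gives
$\int_{\Delta>1}e^{\l\Delta}d\nu\le2e\,\nu_\rho\{\Delta>1\}$. Consequently
\begin{align}\label{nine}
\int(e^{\l\Delta}-1)\,d\nu_\rho\le9\int(1-e^{-\Delta})\,d\nu_\rho .
\end{align}

For $0\le t\le1$ take independent processes $\Pi=\Pi(t\k\nu_\rho)$ and
$\Pi'=\Pi((1-t)\k'\nu_\rho)$. Put $q_t=E(\Phi_{\Pi\cup\Pi'}(K)\mid\Pi)$, and
let $\Delta$ correspond to the mixture $E(\Phi_{\Pi\cup\Pi'}\mid\Pi)$. Since
$e^{\l\Delta(x)}\le(e|x|/\rho)^\l$ for $|x|>\rho$, formula \eqref{der}
applies. Together with \eqref{nine} it gives
\[
\frac d{dt}Eq_t^{-\l}=E\,q_t^{-\l}\Bigl[\k\int(e^{\l\Delta}-1)\,d\nu_\rho
-\l\k'\int(1-e^{-\Delta})\,d\nu_\rho\Bigr]\le0 .
\]
So $Eq_1^{-\l}\le q_0^{-\l}$. Finally, $q_0\ge\omega_{\k'}(K)$ by Anderson's
inequality.
\end{proof}

\begin{prop}\label{lower}
Suppose that $0<\l\le\a/2$ and $H_\l\le-\l^2V$. There are $C_1$ and $\k'$,
depending only on $\a,\b,\l$, such that for all $a$
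\[
\mu(C_1K+a)\ge e^{-V^*(2a/\l)}\,\omega_{\k'}(K).
\]
\end{prop}

\begin{proof}
We may assume that $V^*(2a/\l)<\infty$. The constants are chosen in the
following order. Take $\k_0$ from Lemma \ref{conv} with
$\e=\l^2/(4(1+\b))$, and put $\k=(1+\b)\k_0$. Then take $\l L^2$ so close to
$1$ that $\k\eta^{\a/2}\le\l^2/4$. Finally take $C_1$ and $\k'$ from Lemmas
\ref{gauss} and \ref{ann}. By \eqref{Vs},
\[
\int(1-W_0)\,d\nu\le V(\sqrt\eta\,\tau)\le\eta^{\a/2}V(\tau).
\]
Hence, for every $f$ as in \eqref{PQ},
\begin{align}\label{key}
H_\l(\tau)+\int(U-U_0)\,d\tilde\nu+\k\int(1-W_0)\,d\nu
-\k\int(W-W_0)\,d\nu\le-\frac{\l^2}2V(\tau).
\end{align}

Fix $M>0$ and put
\[
F(x)=M\inf_z\bigl\{\dist(z,C_1K)+|x-z|^2/2\bigr\}.
\]
This function is non-negative and vanishes exactly on $C_1K$. It is convex
and $M$-Lipschitz, and $F-M|\cdot|^2/2$ is concave. For $0\le t\le1$ take
independent processes $\Pi=\Pi(t\tilde\nu_\rho)$ and
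$\Pi'=\Pi((1-t)\k\nu_\rho)$, and define
\begin{gather*}
Z_t=t(d_\rho-a)+\sum_{x\in\Pi}u_xx+\sum_{x\in\Pi'}(Lg_x+\xi_x)x,\\
F_t(z)=-\log E_{u,\xi}\,e^{-F(z+Z_t)},\qquad\Psi(t)=Ee^{\l F_t(0)} .
\end{gather*}
Here $E_{u,\xi}$ integrates only the variables $u_x$ and $\xi_x$, so $F_t$
is a random function.

Given $\Pi$, $\Pi'$ and $(g_x)$, the vector $Z_t$ is log-concave. Marginals of
log-concave functions are log-concave (Pr\'ekopa \cite{pre}), so $F_t$ is
convex. It is clearly $M$-Lipschitz. Since mixtures of log-convex functions
are log-convex, $F_t-M|\cdot|^2/2$ is concave. Thus $f=F_t-F_t(0)$ is
differentiable, and with $\tau=\nabla f(0)$
\begin{align}\label{smooth}
|\tau|\le M,\qquad0\le f(x)-(\tau,x)\le M|x|^2/2 .
\end{align}

Let $U$ and $W$ be given by \eqref{PQ} for this $f$. Adding a point $x$ to
$\Pi$ multiplies $e^{\l F_t(0)}$ by $U(x)$. Adding a marked point $(x,g)$ to
$\Pi'$ multiplies it by a factor whose mean in $g$ is $W(x)$. By the Lipschitz
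property the two factors are at most
\[
C(M)(1+|x|)^\l\qquad\text{and}\qquad C(M)(1+|x|)^\l e^{\l L^2g^2/2}.
\]
These bounds are integrable, because $\l<\a$ and $\l L^2<1$. So $\Psi$ is
finite and \eqref{der} applies. The same bounds allow us to differentiate
with respect to the drift, and we get $\Psi'(t)=E\,e^{\l F_t(0)}D$, where
\[
D=\l(\tau,d_\rho-a)+\int(U-1)\,d\tilde\nu_\rho-\k\int(W-1)\,d\nu_\rho .
\]

We remove the truncation in $D$. In the following $O$-terms the constants are
non-random and independent of $t$ and $\rho$. For small $x$, \eqref{smooth}
gives $U_0-1-\l(\tau,x)/2=O(|x|^2)$. By Jensen's inequality
$W\le Ee^{\l f((Lg+\xi)x)}$, so \eqref{smooth} also gives
$0\le W-W_0=O(|x|^2)$. The functions $U-U_0$ and $1-W_0$ are non-negative.
Hence, with $\sigma_\rho=\int_{|x|\le\rho}|x|^2\nu(dx)$, inequality
\eqref{key} yields
\[
D\le-\l(\tau,a)-\frac{\l^2}2V(\tau)+O(\sigma_\rho)
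\le\l V^*(2a/\l)+O(\sigma_\rho).
\]
Therefore
\begin{align}\label{ends}
\Psi(1)\le\Psi(0)\exp\{\l V^*(2a/\l)+O(\sigma_\rho)\}.
\end{align}

It remains to estimate the two ends. By Jensen's inequality
$\Psi(1)\ge(Ee^{-F(X_\rho-a)})^{-\l}$. For $t=0$ we fix
$\Pi'=\{x_1,\dots,x_N\}$ and put $Q=\{z\in\bbr^N:\sum z_ix_i\in K\}$, so that
$\Phi(Q)=\Phi_{\Pi'}(K)$. Since $F=0$ on $C_1K$, we have
$e^{-F_0(0)}\ge\Phi(C_1Q-L\mathbf g)$ with $\mathbf g=(g_{x_i})_{i\le N}$.
Lemmas \ref{gauss} and \ref{ann} give, for small $\rho$,
\[
\Psi(0)\le E\,\Phi_{\Pi(\k\nu_\rho)}(K)^{-\l}\le\omega_{\k'}(K)^{-\l}.
\]
We substitute both estimates in \eqref{ends} and let $\rho\to0$:
\[
\int e^{-F(x-a)}\mu(dx)\ge e^{-V^*(2a/\l)}\,\omega_{\k'}(K).
\]
As $M\to\infty$, the left-hand side tends to $\mu(C_1K+a)$.
\end{proof}

\begin{proof}[Proof of Theorems \ref{main} and \ref{comp}]
Under the hypothesis of (a) or of (c), Lemma \ref{lin} and Propositions
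\ref{upper} and \ref{lower} give
\[
\mu(K+b)\le\omega_{\k'}(CK)\le\mu(C_1CK),
\]
which is \eqref{A}. (By a change of scale the propositions hold for every
dilation of the cube.) The measure $\mu^\circ$ satisfies \eqref{S}, satisfies
\eqref{H} with $\d=1/2$, and has the same mixtures $\omega_\k$ as $\mu$.
Applying one proposition to $\mu$ and the other to $\mu^\circ$, we get both
inequalities in \eqref{two}.

We prove (b), which will also complete (c). Fix $y\ne0$ and $t$, and let $Z$
have the law of $(y,\cdot)$ under $\mu_t$. If $V(y)=0$, then $Z$ is constant,
and \eqref{A} with $K=\{x:(y,x)=0\}$ shows that $Z=0$. Otherwise, by
\eqref{Vs}, we may rescale $y$ so that $tV(y)=1$. We apply Lemma \ref{unif}
on the line and use \eqref{Vs} and the inequality
$1-s^{-1}\sin s\ge c\min\{s^2,1\}$. This gives
\[
|Ee^{ivZ}|\le e^{-ctV(vy)}\le e^{-c|v|^\a},\qquad|v|\ge1 .
\]
So $Z$ has a density $p$ whose Lipschitz constant is at most some $M(\a)$.
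With probability at least $e^{-1}$ no jump exceeds $1$ in absolute value, and
the contribution of the other jumps has variance at most $1$. By Chebyshev's
inequality some interval of length $4$ has probability at least $3/(4e)$,
whence $\sup p\ge1/15$. Inequality \eqref{A} for slabs of vanishing width
gives $p(0)\ge1/(15C)$. It remains to note that
$P\{Z\le0\}\ge p(0)^2/(2M(\a))$.
\end{proof}

We return to stable measures on $B$. If $\Gamma$ is the spectral measure,
the skewness of a non-degenerate functional $y$ is
\[
\theta(y)=\frac{\int|(y,x)|^\a\operatorname{sign}(y,x)\,\Gamma(dx)}
{\int|(y,x)|^\a\,\Gamma(dx)} .
\]

\begin{cor}\label{stable}
Let $\mu$ be strictly $\a$-stable, $0<\a<2$, and let
$\d=\inf_y\mu\{x:(y,x)\le0\}$. There is $C$ with $\mu(K+b)\le\mu(CK)$ for all
$K$ and $b$ if and only if $\d>0$. For $\a<1$ this means that
$\sup_y|\theta(y)|<1$. For $\a=1$ it means that the medians of the functionals
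are bounded in absolute value by a fixed multiple of their scale parameters.
For $\a>1$ it always holds, with $\d\ge1-1/\a$.

If $\d>0$, then for every sequence of closed symmetric convex sets $K_j$
\begin{align}\label{corr}
\mu\Bigl(C\bigcap_jK_j\Bigr)\ge\prod_j\mu^\circ(K_j),\qquad C=C(\a,\d).
\end{align}
\end{cor}

\begin{proof}
The first assertion is Theorem \ref{main}. For $\a\ne1$ we have (see
\cite{zol})
\[
\mu\{x:(y,x)>0\}=\frac12+\frac1{\pi\a}
\arctan\Bigl(\theta(y)\tan\frac{\pi\a}2\Bigr),
\]
and for $\a=1$ the functionals have shifted Cauchy laws. This gives the three
cases. Symmetric stable laws satisfy
$\mu^\circ(K_1\cap K_2)\ge\mu^\circ(K_1)\mu^\circ(K_2)$. This consequence of
Royen's theorem is proved for $\bbr^n$ in \cite[Corollary 34]{ent}, and it
passes to $B$ by the reduction made above. Now \eqref{corr} follows from
\eqref{two}.
\end{proof}

\begin{remark}
If $\mu$ in Theorem \ref{main}(a) has a continuous density $p$ on $\bbr^n$,
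then $\sup p\le C^np(0)$. This is an analogue of Fradelizi's inequality
$\sup p\le e^np(0)$ for centred log-concave densities \cite{fra}.
\end{remark}

\begin{remark}
For a centred $\a$-stable measure with $\a>1$ we have
$V^*(a)=C(\a)|a|_\mu^{\a/(\a-1)}$, where
$|a|_\mu=\sup\{(y,a):|\widehat\mu(y)|\ge e^{-1}\}$ plays the role of the
Cameron--Martin norm. In this case the lower bound in \eqref{two} depends
explicitly on the centre; compare \cite[Remark 5]{paul}.
\end{remark}

\begin{remark}
Without strict stability it is not enough to assume \eqref{H} for $t=1$. Let
$\a<1$, and let $q$ be the density on $\bbr^n$ with the ch.f.\
$\exp\{-|y|^\a/2\}$. Shift this law by a unit vector $v$. All half-spaces
through the origin then have mass at least $c(\a)>0$. By \cite[(14)]{paul},
$q(0)^{1/n}$ is of order $n^{1/\a-1/2}$. Since $q$ is radial and decreasing,
$1/q(v)$ is at least the volume of the unit ball, so $q(v)^{1/n}=O(\sqrt n)$.
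Thus \eqref{A} at $t=1$ requires $C\ge c\,n^{1/\a-1}$.
\end{remark}

We finish with two examples in $l_2$, which correspond to the two classes of
measures in \cite{paul}. As in that paper, $S_\e=\{x:\|x\|\le\e\}$ and
$D_\e=\{x:\sup_i|x_i|\le\e\}$, and $\e$ is small.

\begin{example}
Let $\mu$ be strictly $\a$-stable with $\d>0$, and let the ch.f.\ of the
$i$-th coordinate have modulus $\exp\{-\l_i|v|^\a/2\}$. The coordinates may be
dependent and skewed. Let $Y$ have the law $\mu^\circ$.

If $\l_i=e^{-i}$, then $-\log P\{|Y_i|\le\e\}$ is at most
$\log(1/\e)-i/\a+C$ for $i\le\a\log(1/\e)$, and at most $Ce^{-i}\e^{-\a}$ for
the other $i$. By \eqref{corr},
\[
\mu(D_\e)\ge\e^{C}\exp\Bigl\{-\frac\a2\log^2\frac1\e\Bigr\}.
\]

If $\l_i=i^{-\g}$, $\g>1$, put $r=n^{-\g/\a}$. Then
$\prod_{i\le n}P\{|Y_i|\le r\}\ge\prod_{i\le n}c(i/n)^{\g/\a}\ge e^{-Cn}$. The
jumps with $\sup_{i>n}|x_i|>r$ have total intensity at most $Cn$. In their
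absence the mean of $\sum_{i>n}Y_i^2$ is at most $Cnr^2$. Hence
$P\{\sum_{i>n}Y_i^2\le2Cnr^2\}\ge\frac12e^{-Cn}$. Taking $\sqrt n\,r$ of order
$\e$, we get from \eqref{corr}
\[
\mu(S_\e)\ge\exp\bigl\{-C\e^{-2\a/(2\g-\a)}\bigr\}.
\]
The constant $\a/2$ in the first estimate and the power of $\e$ in the second
agree with the upper bounds (27) and (24) of \cite{paul} for independent
symmetric coordinates.
\end{example}

\begin{example}
Let $\a<1$ and $\l_i=i^{-\g}$, $\g>1$. Let $\zeta_i$ be independent copies of
a variable $\zeta$ with $E\zeta=0$, $E\zeta^3\ne0$ and $E\zeta^4<\infty$, and
put $Z=(\sqrt{\l_i}\,\zeta_i)_{i\ge1}$. Let $\mu$ be the strictly stable law of
$\sum_jT_j^{-1/\a}Z_j$, where $T_j$ are the arrival times of a standard Poisson
process and $Z_j$ are copies of $Z$, independent of each other and of this
process. The sign of $\lim n^{-1}\sum_{i\le n}x_i^3\l_i^{-3/2}$ is the same for
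$\nu$-almost all $x$. Thus $\nu$ is singular to its reflection, and no
symmetric part can be split off from it.

Nevertheless $\d>0$. Indeed, $(y,Z)$ is centred, and its fourth moment is at
most a constant times its squared variance. By H\"older's inequality the
moments of order $\a$ of its positive and negative parts are both of order
$(\sum\l_iy_i^2)^{\a/2}$. So $\sup|\theta(y)|<1$, and \eqref{two} applies.

By the Fourier transform, $\int e^{-v^2\|x\|^2/2}\mu^\circ(dx)$ lies between
two expressions of the form $E\exp\{-cv^\a(\sum\l_ig_i^2)^{\a/2}\}$. The
classical estimate $-\log P\{\sum\l_ig_i^2\le\e^2\}\asymp\e^{-2/(\g-1)}$
shows that, as $v\to\infty$, minus the logarithm of this integral is of order
$v^q$, where $1/q=1/\a+(\g-1)/2$. The integral also lies between
$e^{-v^2\e^2/2}\mu^\circ(S_\e)$ and $\mu^\circ(S_\e)+e^{-v^2\e^2/2}$. Taking
$v$ of order $\e^{-2/(2-q)}$ and using \eqref{two}, we find
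\[
-\log\mu(S_\e)\asymp-\log\sup_b\mu(S_\e+b)\asymp\e^{-2\a/(2-2\a+\g\a)} .
\]
This is the power which appears in the upper bound (22) of \cite{paul} for the
symmetric measure with the ch.f.\ $\exp\{-\frac12(\sum\l_iy_i^2)^{\a/2}\}$.
\end{example}

\end{document}
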